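# Approximating the number of time points in temporal CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an instance of a temporal constraint satisfaction problem has a solution with only $k$ distinct values. With how few values can it be solved in polynomial time? We answer this question for every temporal template with finite signature. Unless P = NP, there are exactly five possible answers: $\Theta(k)$, $\Theta(k^2/\log k)$, $\Theta(k^2)$, $2^{\Theta(k)}$, and no function of $k$ at all. A syntactic condition on the template determines which one applies. The upper bounds come from rounding the basic linear programming relaxation, and the matching lower bounds are NP-hardness results for all sufficiently large $k$. For templates preserved by the operation $mx$, but neither by $\min$ nor by a constant, we also show that the best approximation ratio on instances with $n$ variables is $\Theta(\log n)$, again unless P = NP.

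## 1. Introduction

A constraint satisfaction problem (CSP) asks for an assignment of values to variables that satisfies a given list of constraints. It is *temporal* if the values are rational numbers and the constraints come from a structure $\mathbb B$ with finitely many relations, each first-order definable in $(\mathbb Q;<)$. Bodirsky and Kára [BK10a] proved that every temporal CSP is in P or NP-complete.

Mottet [Mot25] connected these problems with promise CSPs. The problem $\mathrm{PCSP}(\mathbb A,\mathbb B)$ is to distinguish instances that have a homomorphism to $\mathbb A$ from instances that do not even have one to $\mathbb B$. He showed that, for tractable temporal $\mathbb B$, local consistency or singleton affine integer programming solves $\mathrm{PCSP}(\mathbb A,\mathbb B)$ for every finite substructure $\mathbb A$ of $\mathbb B$. He then obtained finite promise templates by passing to powers and taking a *quotient* of the right-hand side.

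These algorithms are promised a solution with few time points, but the solution they certify may need a new time point for every variable. We ask whether this loss is necessary, that is, whether the right-hand side can be replaced by a finite *substructure*. Let $\mathbb B_k$ be the substructure of $\mathbb B$ induced by $[k]=\{1,\dots,k\}$. The *horizon* of an instance $\mathbb X$ is the least $k$ with $\mathbb X\to\mathbb B_k$, or $\infty$ if there is none. The types in the following theorem are given in Definition 2.

**Theorem 1.** *Let $\mathbb B$ be a temporal structure. If $\mathbb B$ has type at most 4, then an instance $\mathbb X$ of horizon at most $k$ can be solved in time polynomial in $|\mathbb X|$ and $k$, with the number of values shown below. If $\mathbb B$ has type 2, 3 or 4, then for all sufficiently large $k$, $\mathrm{PCSP}(\mathbb B_k,\mathbb B_\ell)$ is NP-hard for every $\ell$ from $k$ up to the bound shown.*

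| Type | Achievable number of values | NP-hard up to |
|---|---|---|
| 1 | $O(k)$ | – |
| 2 | $O(k^2/\log k)$ | $\Omega(k^2/\log k)$ |
| 3 | $O(k^2)$ | $\Omega(k^2)$ |
| 4 | $2^{O(k)}$ | $2^{\Omega(k)}$ |

*If $\mathbb B$ has type 5, then there is $k$ such that $\mathrm{PCSP}(\mathbb B_k,\mathbb B_\ell)$ is NP-hard for all $\ell\ge k$.*

The implied constants depend on $\mathbb B$, and we do not determine them. In particular, unless P = NP, the horizon has a constant-factor approximation exactly for the templates of type 1.

### 1.1. Guarded formulas

A *guarded formula* is a conjunction of inequalities $x\le y$ and of clauses
$$x_1<y_1\ \vee\dots\vee\ x_p<y_p\ \vee\ z_1<z\ \vee\dots\vee\ z_q<z\qquad(p,q\ge0),$$
where every $x_i\le y_i$ is one of the conjuncts. The literals $x_i<y_i$ are the *guards*. A clause is *flat* if $q=0$ and *thin* if $q\le1$. It is *anchored* if the edges $x_iy_i$ form a connected graph containing $z$, or if $p=0$. The *dual* of a temporal structure is obtained by reversing the order.

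**Definition 2.** The *type* of $\mathbb B$ is the least $j$ such that $\mathbb B$ or its dual satisfies condition $j$ below. A condition on clauses means that all relations have guarded definitions whose clauses satisfy it.

1. The structure is preserved by a constant operation or by $\min$; or all clauses are flat; or all clauses are anchored.
2. Every clause is flat, or is both thin and anchored.
3. All clauses are thin; or every clause is flat or anchored.
4. All relations have guarded definitions.
5. No condition.

All five behaviours occur among tractable CSPs. Let $<_{\rm lex}$ and $\le_{\rm lex}$ be the lexicographic orders on pairs, seen as 4-ary relations, and put
$$
\begin{aligned}
F&:\ x\le y\wedge u\le v\wedge(x<y\vee u<v),\\
L&:\ x\le y\wedge(x<y\vee w<y),\\
S&:\ v<z\vee w<z.
\end{aligned}
$$
The threshold is linear for $(\mathbb Q;F)$, of order $k^2/\log k$ for $(\mathbb Q;F,L)$, quadratic for $(\mathbb Q;<_{\rm lex})$, and exponential for $(\mathbb Q;<_{\rm lex},S)$. For $(\mathbb Q;<_{\rm lex},\le_{\rm lex})$, no function of $k$ is achievable unless P = NP.

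### 1.2. Templates with $mx$

For $(\mathbb Q;\neq)$ the horizon is the chromatic number. Fei, Minzer and Wang [FMW26, Corollary 1.7] proved that, for every $\ell\ge3$, it is NP-hard to distinguish 3-colourable graphs from graphs that are not $\ell$-colourable. We use their theorem for templates that define $\neq$, and nowhere else.

Templates preserved by the operation $mx$ do not define $\neq$. The main example is $(\mathbb Q;X)$, where $X$ contains the triples whose minimum is attained exactly twice. For these templates we find the order of the optimal ratio in terms of the number $n$ of variables.

**Theorem 3.** *Let $\mathbb B$ be a temporal structure preserved by $mx$, but neither by $\min$ nor by a constant operation. The horizon can be approximated in polynomial time within a factor $1+\log_2 n$. There are $k$ and $c>0$ such that it is NP-hard to distinguish horizon at most $k$ from horizon greater than $c\log n$.*

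The two examples in [Mot25] are built from $(\mathbb Q;X)$ and from a template containing $\neq$. In both cases, therefore, once the left-hand side is large enough, replacing the right-hand side by any finite substructure makes the problem NP-hard.

### 1.3. Earlier work

Finite substructures of temporal templates have been used as samples for deciding satisfiability [BMT13, Mot25, Zhu25, RS26]. Those results have no bound on the number of values in general. Problems with finitely many values on both sides have been studied for individual relations, notably graph colouring and linearly ordered colouring [BBB21, KV25]. To our knowledge, a classification over all temporal templates has not been proposed before.

Guarded formulas are special $ll$-Horn formulas [BK10b], and similar guards occur in the work of Chen and Wrona on quantified constraints [CW12]. The algorithm in Theorem 3 combines the free sets of [BK10a] with the halving argument modulo 2 that Håstad, Martinsson, Nakajima and Živný [HMNZ24] gave for linearly ordered 2-colourable hypergraphs. Other borrowed ideas are credited where they are used.

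## 2. Definitions

Throughout, $\mathbb B$ is a temporal structure, and *definable* means primitive positive (pp) definable in $\mathbb B$. Tuples are indexed by variables. An *atom* is a formula $u=v$ or $u<v$. A *level set* of a tuple is a maximal set of variables on which it is constant. A *min-set* of a relation is the lowest level set of one of its tuples. A tuple $t'$ *refines* $t$ if $t_u<t_v$ implies $t'_u<t'_v$.

### 2.1. Temporal structures

Only the order of the values of an operation matters, so we give the values as lexicographically ordered tuples.

- $\mathrm{lex}(a,b)=(a,b)$.
- $pp(a,b)$ is $(0,a)$ if $a\le0$, and $(1,b)$ otherwise.
- $ll(a,b)$ is $(0,a,b)$ if $a\le0$, and $(1,b,a)$ otherwise.
- $mx(a,b)=(\min(a,b),e)$, where $e=1$ if $a=b$ and $e=0$ otherwise.
- $mi(a,b)=(\min(a,b),e)$, where $e=0,1,2$ according as $a=b$, $a>b$, $a<b$.

A relation preserved by $ll$ is preserved by $\mathrm{lex}$. A relation preserved by $\min$, $mi$ or $mx$ is preserved by $pp$ [BK10a].

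**Theorem 4** ([BK10a]; see [BR23] for this formulation). *Either $\mathbb B$ pp-constructs $\mathbb K_3$, or $\mathbb B$ or its dual is preserved by a constant operation, $\min$, $mi$, $mx$ or $ll$.*

The smallest definable relation containing given tuples consists of their images under polymorphisms [BN06]. If the one containing $(0,1)$ contains $(0,0)$, then endomorphisms can collapse every finite set, and a constant operation preserves $\mathbb B$. Hence, *if no constant operation preserves $\mathbb B$, then $<$ or $\neq$ is definable.*

**Lemma 5.** *Let $R$ be preserved by $pp$ or $ll$, and let $t$ have level sets $Z_1,\dots,Z_m$ in increasing order. Suppose that for every $j$ there is $s^j\in R$ whose restriction to $Z_j\cup\dots\cup Z_m$ has lowest level set $Z_j$. In the case of $ll$, suppose also that every $s^j$ is constant on every $Z_i$. Then $t\in R$.*

*Proof.* Put $u^1=s^1$. To obtain $u^j$, translate $u^{j-1}$ so that $Z_{j-1}$ has value $0$, and apply the operation to $u^{j-1}$ and $s^j$. By induction, the $j$ lowest level sets of $u^j$ are $Z_1,\dots,Z_j$. So $u^m$ has the order type of $t$. ∎

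### 2.2. Hardness criteria

We say that $\mathbb B$ *has gap* $g(k)$ if, for all sufficiently large $k$, $\mathrm{PCSP}(\mathbb B_k,\mathbb B_\ell)$ is NP-hard whenever $k\le\ell\le g(k)$. It has *unbounded gap* if for some $k$ this holds for all $\ell\ge k$. Increasing $k$ or decreasing $\ell$ preserves hardness, and so does passing to the dual.

**Lemma 6.** *If all relations of $\mathbb A$ are definable in $\mathbb B$, there is $c$ such that $\mathrm{PCSP}(\mathbb A_k,\mathbb A_\ell)$ reduces to $\mathrm{PCSP}(\mathbb B_{ck},\mathbb B_\ell)$ for all $\ell\ge ck$.*

*Proof.* Replace each constraint by its definition, which has at most $q$ quantified variables, say. Multiplying a solution in $[k]$ by $q+1$ leaves room for these variables in $[(q+1)k+q]$. Conversely, every solution of the new instance gives one of the old instance. ∎

For a function $f$ of arity $n$ and $\pi\colon[n]\to[n']$, the minor $f^\pi$ is $x\mapsto f(x\circ\pi)$. The next two statements concern finite promise templates.

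**Lemma 7** (standard, see [BBKO21]). *There is an integer $\gamma$ with the following property. Let $d\ge2$ and $n=d^\gamma$. Suppose that every $n$-ary polymorphism $f$ is assigned sets $I(f),I'(f)\subseteq[n]$ of size at most $d$, and that $\pi(I(f))\cap I'(f^\pi)\ne\emptyset$ for all $\pi\colon[n]\to[n]$. Then the PCSP is NP-hard.*

*Proof.* By the PCP theorem and parallel repetition [Raz98], bipartite Label Cover with label set $[n]$, perfect completeness and soundness below $1/d^2$ is NP-hard. The long-code reduction turns a solution in the right-hand template into polymorphisms $f_v$, with $f_v=f_u^\pi$ for every constraint $(u,v,\pi)$. Random labels from $I(f_u)$ and $I'(f_v)$ satisfy each constraint with probability at least $1/d^2$. ∎

**Theorem 8** ([BWZ21]). *Let $d,r\in\mathbb N$, and assign to every polymorphism $f$ a set $I(f)$ of at most $d$ coordinates. Suppose that every chain $f_0,\dots,f_r$ of successive minors has $i<j$ with $\pi_{ij}(I(f_i))\cap I(f_j)\neq\emptyset$, where $\pi_{ij}$ is the composite map. Then the PCSP is NP-hard.*

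### 2.3. Patterns

The structure $\mathbb B$ *expresses* a pattern in the table below if some definable relation contains both order types and implies the formula. A star denotes the dual pattern.

| Pattern | Order types | Formula |
|---|---|---|
| $\mathsf T$ | $x=y<z$; $\ z<x<y$ | $x\le y\wedge(x=y\to x<z)$ |
| $\mathsf T^*$ | $w<x=y$; $\ x<y<w$ | $x\le y\wedge(x=y\to w<y)$ |
| $\mathsf G$ | $x=y<w<z$; $\ x<y<z<w$ | $x\le y\wedge(x=y\to w<z)$ |
| $\mathsf G^*$ | $w<z<x=y$; $\ z<w<x<y$ | $x\le y\wedge(x=y\to w<z)$ |
| $\mathsf C$ | $u<v<x=y$; $\ u=v<x<y$ | $u\le v\wedge x\le y\wedge(u<v\vee x<y)$ |
| $\mathsf D$ | $x=y<u=v$; $\ x<y<u<v$ | $x\le y\wedge u\le v\wedge(x=y\to u=v)$ |
| $\mathsf J$ | $x=y=z$; $\ x<y<z$ | $x\le y\le z\wedge(x=y\to y=z)$ |

If $\mathbb B$ expresses any pattern, then $\le$ is definable, by projection.

## 3. Algorithms for Guarded Templates

A solution of the basic linear programming relaxation of $\mathbb X\to\mathbb B_k$ gives a distribution on $[k]$ for every variable. For every constraint it gives a distribution on the allowed tuples with these marginals. Such a solution exists if $\mathbb X\to\mathbb B_k$, and it can be found in time polynomial in $|\mathbb X|$ and $k$.

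**Proposition 9.** *If $\mathbb B$ has type at most 4, a solution of the relaxation can be rounded in polynomial time to a solution of $\mathbb X$ with the number of values stated in Theorem 1.*

*Proof.* By duality, assume that $\mathbb B$ itself satisfies the relevant condition. For a constant polymorphism, use a single value. For $\min$, send each variable to the least element of its support.

Otherwise, let $m\ge1$ bound the number of literals in a clause. Put $e(x)=\mathbb E[x]$ and $w(x)=\mathbb E[\lambda^{-x}]$, where $\lambda>1$ is chosen below. We derive inequalities that hold for all allowed tuples in $[k]$, and take expectations. Every rounding below is non-decreasing in $e$ or non-increasing in $w$, so it satisfies the conjuncts $x\le y$.

*Flat clauses.* Here $\sum_i(y_i-x_i)\ge1$, so some guard has $e(y_i)-e(x_i)\ge1/m$. Thus $\alpha=\lfloor me\rfloor$ satisfies all flat clauses, and it takes $O(k)$ values.

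*Thin clauses.* If $q=1$, then $k\sum_i(y_i-x_i)+z-z_1\ge1$. So the two sides of some literal differ in expectation by at least $1/(mk)$, in the right direction. Thus $\lfloor mke\rfloor$ satisfies all thin clauses, with $O(k^2)$ values.

*Anchored clauses.* If a guard is true, then by connectivity some true guard has an endpoint with the same value as $z$. That guard has $x_i\le z$. Hence every allowed tuple satisfies
$$\frac{\lambda^2}{\lambda-1}\sum_i(\lambda^{-x_i}-\lambda^{-y_i})+\sum_j\lambda^{-z_j}\ \ge\ \lambda^{1-z}.$$
Let $\beta=\lfloor-\log_{1+\varepsilon}w\rfloor$, and suppose that $\beta$ violates the clause. Then $\beta(x_i)=\beta(y_i)=\beta(z)\le\beta(z_j)$ for all $i,j$. This gives $w(x_i)-w(y_i)\le\varepsilon w(z)$ and $w(z_j)\le(1+\varepsilon)w(z)$, whence
$$\lambda\le\frac{\lambda^2}{\lambda-1}\,m\varepsilon+q(1+\varepsilon).\tag{1}$$
For $\lambda=4m$ and $\varepsilon=1/(4m)$ this is false, and $\beta$ takes $O(k)$ values. This finishes type 1. The lexicographically ordered pair $(\beta,\alpha)$ satisfies both the anchored and the flat clauses, with $O(k^2)$ values. This finishes type 3.

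*Type 2.* Let $\delta$ be the least integer with $\delta\ln\delta\ge k$. Take $\lambda=1+1/\delta$ and $\varepsilon=1/(6m\delta^2)$. For $q\le1$, the right-hand side of (1) is at most $1+5m\delta\varepsilon<\lambda$. So $\beta$ satisfies the thin anchored clauses.

In a flat clause, a true guard has $\lambda^{-x_i}-\lambda^{-y_i}\ge\lambda^{-k}/\delta\ge1/\delta^2$. Hence $\sum_i(w(x_i)-w(y_i))\ge1/\delta^2$. If $\beta$ violated the clause, this sum would be at most $m\varepsilon<1/\delta^2$. Finally, $\beta$ takes $O(k\delta)=O(k^2/\log k)$ values.

*Type 4.* Let $\lambda=4m$ and use $\lfloor-\lambda^{2k}w\rfloor$, which takes $2^{O(k)}$ values. Every allowed tuple satisfies
$$\lambda^k\sum_i(\lambda^{-x_i}-\lambda^{-y_i})+\sum_j\lambda^{-z_j}\ge\lambda^{1-z}.$$
Note that $w(z)\ge\lambda^{-k}$. A violated clause would give $w(x_i)-w(y_i)\le\lambda^{-2k}$ and $w(z_j)\le2w(z)$. Then $\lambda w(z)\le m\lambda^{-k}+2mw(z)\le3mw(z)$, a contradiction. ∎

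Taking the least $k$ for which the relaxation is feasible gives the corresponding approximation of the horizon.

## 4. Patterns from Temporal Templates

In this section, $<$ is definable and $\neq$ is not.

**Lemma 10.** *Let $R$ be definable.*

1. *If $R$ has a tuple with $u<v$ and a tuple with $u>v$, then it has one with $u=v$.*
2. *Let $t$ be constant on each part of a partition $\Pi$. If $R$ contains every refinement of $t$ whose level sets are the parts of $\Pi$, then $t\in R$.*

*Proof.* If (1) failed, a projection of $R$ would be $\neq$. For (2), use downward induction on the number of level sets of $t$. If a level set contains several parts, move one of them slightly up, or slightly down. Both resulting tuples lie in $R$ by induction. Conjoin $R$ with the atoms true in both and apply (1). ∎

### 4.1. Templates with $pp$

Part (3) of the next lemma is also contained in [BR23].

**Lemma 11.** *Suppose that $pp$ preserves $\mathbb B$ and $\min$ does not.*

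1. *The union of two disjoint min-sets of a definable relation is a min-set.*
2. *If $mi$ preserves $\mathbb B$, then non-empty intersections of min-sets of a definable relation are min-sets, and $\le$ is definable.*
3. *If $mx$ preserves $\mathbb B$, then the min-sets of a definable relation and $\emptyset$ form a vector space over $\mathbb F_2$, and $X$ is definable.*

*Proof.* If $A$ and $A'\not\subseteq A$ are min-sets, then $pp$ gives a tuple whose two lowest level sets are $A$ and $A'\setminus A$. For disjoint $A,A'$, apply this in both orders, conjoin the common atoms, and use Lemma 10(1). This proves (1). The closure statements in (2) and (3) follow by applying the operation to two tuples with the same minimum value.

Some definable $R$ has min-sets $A_1,A_2$ whose union is not a min-set. Indeed, each level set of $\min(s,t)$ is a union of at most two min-sets of the projection onto that level set and the higher ones. If all such unions were min-sets, Lemma 5 would show that $\min$ preserves $\mathbb B$.

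In case (2), $A_1\cap A_2$ is non-empty by (1), so it is a min-set. The set $A_1\setminus A_2$ is non-empty, and by (1) it is not a min-set. Identify the variables within each of these two sets, require both to be below all other variables, and project. The first set can be equal to or below the second, but not above it. This defines $\le$.

In case (3), consider $A_1\cap A_2$, $A_1\setminus A_2$ and $A_2\setminus A_1$. The union of any two of them lies in the vector space, and the union of all three does not. Hence none of the three lies in it, and in particular all are non-empty. Identify the variables within each, require them to be below all other variables, and project. By the first sentence of the proof, the result is $X$. ∎

### 4.2. Templates with $mi$ or $ll$

For a non-empty relation $R$, write $u\preceq v$ if $t_u\le t_v$ for all $t\in R$. The *hull* $K(R)$ consists of all tuples satisfying these inequalities.

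**Definition 12.** The relation $R$ is *open* if it contains every tuple of $K(R)$ that refines a tuple of $R$. The structure $\mathbb B$ is *tame* if $<$ is definable, $\neq$ is not, $pp$ or $ll$ preserves $\mathbb B$, and every non-empty definable relation is open.

**Proposition 13.** *Suppose that $mi$ or $ll$ preserves $\mathbb B$ and $\min$ does not. If $\mathbb B$ expresses none of $\mathsf J,\mathsf J^*,\mathsf D,\mathsf D^*$, then it is tame.*

*Proof.* We begin with relations that contain a constant tuple.

*Claim. If $\le$ is definable, then every definable $R$ containing a constant tuple equals $K(R)$.*

As $\mathsf J$ is not expressed, the smallest definable relation containing $(0,0,0)$ and $(0,1,2)$ contains $(0,0,1)$. So there is a binary polymorphism $f$ such that $g(a)=f(0,a)$ satisfies $g(0)=g(1)<g(2)$. The map $g$ is non-decreasing and preserves $R$. Dually, there is such a map $g'$ with $g'(0)<g'(1)=g'(2)$.

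Given $t\in R$ and a threshold, automorphisms and $g$ collapse the values below the threshold to a single value. Then $g'$ collapses those above it, keeping the two groups apart. So $R$ contains the indicator tuple $1_U$ of every set $U=\{v:t_v>c\}$.

Apply $\mathrm{lex}$ or $mi$ to two indicator tuples in $R$ and threshold again. This shows that the sets $U$ with $1_U\in R$ are closed under union and intersection. If $u\not\preceq v$, one of them contains $u$ but not $v$. Hence they include all sets that are upward closed under $\preceq$, and Lemma 5 gives $K(R)\subseteq R$. This proves the claim.

*The case of $mi$.* Here $\le$ is definable by Lemma 11. Let $A$ be a min-set of a definable $R$, and let $A'\subseteq A$ be non-empty and downward closed under $\preceq$. We show by induction on the arity that $A'$ is a min-set.

For $w\notin A$, apply the induction hypothesis to the projection that omits $w$. It shows that one of $A'$, $A'\cup\{w\}$ and $\{w\}$ is a min-set of $R$. In the first two cases, intersect with $A$. If the last case occurs for every $w\notin A$, then $R$ contains a constant tuple by Lemma 11(1), and the claim applies.

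Now let $t'\in K(R)$ refine $t\in R$, and project onto a level set of $t'$ and the higher ones. In this projection, the level set is downward closed and lies in the lowest level set of $t$. It is therefore a min-set, and Lemma 5 gives $t'\in R$.

*The case of $ll$, with $\le$ definable.* Suppose that $t'\in K(R)\setminus R$ refines $t\in R$. We may assume that $t'$ arises from $t$ by splitting one level set in two. Conjoin to $R$, one at a time, the atoms true in both tuples. At the end, the upper half of the split set is never above the lower half, so $t'$ has left the hull. Thus at some step we have $R_2=R_1\wedge\psi$ and $t'\in K(R_1)\setminus K(R_2)$.

Choose $u,v$ with $t'_u<t'_v$ such that $R_2$ implies $v\le u$. Then $t_u=t_v$, and some $s\in R_1$ has $s_u<s_v$. Replace $s$ by $\mathrm{lex}(t,s)$. It refines $t$ and violates $\psi$, so $\psi$ is an equality $x=y$, with $s_x<s_y$, say.

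Suppose that $t_x=t_u$. By the claim, the projection of $R_1$ onto $x,y,u,v$ equals its hull, and so contains the projection of $t'$. Then $R_1$ has a tuple with $x=y$ and $u<v$, a contradiction. Hence $t_x\ne t_u$. But now $t$ and $s$ show that $R_1\wedge x\le y\wedge u\le v$ expresses $\mathsf D$ or $\mathsf D^*$.

*The case of $ll$, with $\le$ not definable.* Identify the variables that are equal throughout $R$. Using $\mathrm{lex}$, we may then assume that $R$ has an injective tuple $r$. We show by induction on the arity that every singleton $\{z\}$ contained in a min-set is a min-set. Applied to all projections, this puts every injective refinement of a tuple of $R$ into $R$, by Lemma 5. Openness then follows from Lemma 10(2).

Choose $t\in R$ whose lowest level set contains $z$ and is as small as possible. The lowest level set of $\mathrm{lex}(t,r)$ is a singleton $\{w\}$ contained in that of $t$. Suppose that $w\ne z$. By the induction hypothesis and Lemma 5, $R$ contains every injective refinement of $t$ with $w$ lowest. By Lemma 10(2), it contains the tuple obtained from $t$ by lowering $w$ slightly.

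Conjoin $R$ with the atoms true in this tuple and in $t$. The projection onto $(w,z)$ allows $w<z$ and $w=z$. As it is not $\le$, it also allows $w>z$. So $w$ can be raised slightly in $t$, contradicting the choice of $t$. ∎

### 4.3. Tame templates

Let $\mathbb B$ be tame, and let $R$ be non-empty and definable. The *blocks* of $t\in K(R)$ are the connected components of the graph that joins $u$ and $v$ when $u\preceq v$ and $t_u=t_v$. Let $R_t$ be the set of tuples of $R$ that are constant on every block. We call $t$ *generic* if its blocks are its level sets.

For generic $t$, a *witness* for a block $Z$ is a tuple $s\in R$ that is constant on $Z$ and satisfies $s_Z\le s_v$ whenever $t_v>t_Z$. By openness, $\mathrm{lex}(s,t)$ is again in $R$, and it makes these inequalities strict. Lemma 5 therefore gives:
$$\text{a generic }t\in K(R)\text{ lies in }R\iff\text{every block has a witness in }R_t.\tag{2}$$
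Call $t$ *occupied* if $R_t\ne\emptyset$, and *witnessed* if every block has a witness. A clause *excludes* $t$ if it is false at $t$ and true throughout $R$, and its guards have the form $u<v$ with $u\preceq v$.

**Lemma 14.** *Every generic $t\in K(R)\setminus R$ is excluded by a clause. The clause can be chosen flat if $t$ is not occupied, and anchored if $t$ is not witnessed. If $S$ is not definable, it can in each case be chosen thin as well.*

*Proof.* Let $\Gamma$ be the disjunction of $u<v$ over all pairs $u\preceq v$ lying in a common block. Let $\Gamma_Z$ be its part inside the block $Z$. Pick $z\in Z$, and put $U=\{v:t_v>t_z\}$. Then $t$ is excluded by

- $\Gamma$, if $R_t=\emptyset$;
- $\Gamma_Z\vee\bigvee_{v\in U}v<z$, if $Z$ has no witness;
- $\Gamma\vee\bigvee_{v\in U}v<z$, if $Z$ has no witness in $R_t$.

By (2), the last case applies to some $Z$.

Shrink $U$ to a minimal set for which the clause holds on $R$, and suppose that two variables $v,w$ remain. Let $R'$ be $R$ conjoined with the equalities that falsify the guards, and with $z<u$ for all other $u\in U$. Then $R'$ implies $v<z\vee w<z$.

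By minimality, some $s\in R$ makes $v<z$ the only true literal of the clause. The tuple $\mathrm{lex}(s,t)$ lies in $R'$ and has $v<z<w$. Symmetrically, $R'$ has a tuple with $w<z<v$. So projecting $R'\wedge v'<v\wedge w'<w$ onto $z,v',w'$ defines $S$. ∎

By Lemma 10(2), every tuple in $K(R)\setminus R$ has a generic refinement with the same blocks in $K(R)\setminus R$. A clause excluding the refinement also excludes the tuple. So the clauses of Lemma 14 and the inequalities of the hull define $R$. An empty relation is defined by the empty clause.

**Proposition 15.** *Let $\mathbb B$ be tame. Its relations have guarded definitions, whose clauses can be chosen as follows.*

1. *If none of $\mathsf T,\mathsf G,\mathsf G^*$ is expressed, every clause is flat or anchored.*
2. *If none of $\mathsf T,\mathsf G,\mathsf G^*,\mathsf C$ is expressed, every clause is anchored.*
3. *If none of $\mathsf T,\mathsf T^*,\mathsf G,\mathsf G^*$ is expressed and $S$ is not definable, every clause is flat.*

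*If $S$ is not definable, the clauses can in every case be chosen thin as well.*

*Proof.* Let $\mathcal P$ be the property "occupied and witnessed" in (1), "witnessed" in (2), and "occupied" in (3). By Lemma 14, it suffices to show that no generic $t\in K(R)\setminus R$ has $\mathcal P$. Suppose that one does, and choose it with as many blocks as possible.

Let $t^\circ\in K(R)$ be generic, with property $\mathcal P$ and the same blocks as $t$. *Every proper refinement of $t^\circ$ in $K(R)$ lies in $R$.* Indeed, it has more blocks, and its generic refinements inherit $\mathcal P$ from $t^\circ$. These lie in $R$ by maximality, and Lemma 10(2) applies.

Call a block *splittable* if it contains $x\preceq y$ with $y\not\preceq x$. To *split* it is to raise slightly its elements $v$ with $y\preceq v$. This gives a proper refinement in $K(R)$. On a block that is not splittable, all tuples of $R$ are constant.

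Suppose that $t$ is occupied, as it is in (1) and (3). Applying $\mathrm{lex}$ to a tuple of $R_t$ and to $t$ gives a generic tuple of $R$ with the same blocks. Transform it into $t$ by repeating the following step: take the block $Z$ that is lowest in $t$ among those not yet in place, and exchange it with the block $Y$ immediately below it. The blocks $Y$ and $Z$ are ordered oppositely in $t$, so all these tuples lie in $K(R)$.

Some step leads from $r\in R$ to $r'\notin R$. At $r'$, the tuple $r$ is a witness for every block except $Z$, and any witness for $Z$ at $t$ is a witness for $Z$. So $r'$ has $\mathcal P$.

Suppose that $W$ is a splittable block, with variables $x\preceq y$ as above. Splitting it in $r'$ gives a tuple $s\in R$. Conjoin $R$ with all atoms true in both $r$ and $s$. A tuple of this relation with $x=y$ has $Y$ below $Z$. Otherwise it would have the order type of $r'$ or be refined by $r'$, contradicting openness. So $r$ and $s$ show that we have expressed

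- $\mathsf T$, if $W=Y$;
- $\mathsf T^*$, if $W=Z$;
- $\mathsf G$ or $\mathsf G^*$, otherwise.

In case (1), the witness for $Z$ at $r'$ is not in $R_t$, by the equivalence (2). It is thus non-constant on some block $W\ne Z$. This block is splittable, a contradiction.

In case (3), it follows that no block is splittable. Then all guards of the thin clause from Lemma 14 are false on $R$. So $R$ implies $v<z$ for some $v,z$ with $t_v>t_z$, contradicting $t\in K(R)$.

In case (2), $t$ is not occupied, by case (1). At least two blocks are therefore splittable, since otherwise some witness would lie in $R_t$. Splitting either one gives a tuple of $R$. Conjoining $R$ with the atoms true in both of these tuples expresses $\mathsf C$, because $t\notin R$. ∎

## 5. Hardness from Patterns

In this section, $<$ is definable in $\mathbb B$. In each proof, $\mathbb A$ consists of $<$, $\le$ and the definable relations given by the hypothesis. We prove hardness of $\mathrm{PCSP}(\mathbb A_k,\mathbb A_\ell)$ and apply Lemma 6. Let $f\colon[k]^n\to[\ell]$ be a polymorphism. It is monotone, and it increases strictly when all coordinates do.

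Write $\bar a$ for the constant point with value $a$. Write $\langle a,b\rangle_H$ for the point with value $a$ on $H$ and $b$ elsewhere. A set $P\subseteq[n]$ is *null at $x$* if $f(x)=f(x+1_P)$. Subsets of null sets are null. If $P$ is null at $x$, the patterns say the following.

- $\mathsf T$: if $z_i<x_i$ on $P$ and $z_i>x_i$ off $P$, then $f(z)>f(x)$.
- $\mathsf T^*$: if $w_i>x_i+1$ on $P$ and $w_i<x_i$ off $P$, then $f(w)<f(x)$.
- $\mathsf G$: if $z_i<w_i$ on $P$, $w_i<z_i$ off $P$, and $w$ and $z$ are strictly above $x+1_P$ in every coordinate, then $f(w)<f(z)$.
- $\mathsf G^*$: the same, with $w$ and $z$ strictly below $x$ in every coordinate.

For $\mathsf C$, cut $[k]$ into a lower and an upper half. A set $P$ is *null in a half* if it is null at some $x$ such that $x$ and $x+1_P$ have all entries in that half. Then $\mathsf C$ gives:
$$[n]\setminus H\text{ null in the lower half},\quad[n]\setminus H'\text{ null in the upper half}\quad\Longrightarrow\quad H\cap H'\ne\emptyset.\tag{3}$$

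### 5.1. Unbounded gaps

**Proposition 16.** *If $\mathbb B$ expresses $\mathsf D$, or if it expresses $\mathsf J$ and is not preserved by $\min$, then it has unbounded gap.*

*Proof.* For $\mathsf D$, take $k=4$. Pass from $\bar1$ to $\bar2$ one coordinate at a time. Fewer than $\ell$ steps change $f$. By $\mathsf D$, the restriction of $f$ to $\{3,4\}^n$ does not depend on the coordinate of any other step. Let $I(f)=I'(f)$ be the set of coordinates on which this restriction depends. It is non-empty and has size less than $\ell$. Also $I(f^\pi)\subseteq\pi(I(f))$, so Lemma 7 applies.

For $\mathsf J$, choose a relation $R$ of $\mathbb B$ and $s,t\in R$ with entries in $[m]$ such that $\min(s,t)\notin R$. Include $R$ in $\mathbb A$, and let $k=2m+1$. Put
$$\Phi_f(M)=\sum_{c=1}^mf\langle c,c+1\rangle_M,\qquad\mu_f(p)=\min_{|M|\le p}\Phi_f(M).$$
Since $\mu_f$ is non-increasing with values in $[m\ell]$, there is $1\le p\le2^{m\ell}$ with $\mu_f(p)=\mu_f(2p)$. Let $M$ be any minimiser for $\mu_f(p)$. For $c\in[m]$, and $M'\supseteq M$ with $|M'|\le2p$, we claim that
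$$f\langle c,c+1\rangle_{M'}=f\langle c,c+1\rangle_M=f\langle c,k\rangle_M.\tag{4}$$
The first equality holds because enlarging $M$ cannot increase any summand of $\Phi_f$, and the sum does not decrease.

For the second, raise the coordinates outside $M$ to $k$ one at a time. Suppose that the current point $x$ still has the original value and that $x_i=c+1$. The first equality for $M\cup\{i\}$ and monotonicity give $f(x-1_{\{i\}})=f(x)$. By $\mathsf J$, raising $x_i$ to $k$ does not change the value.

Let $I(f)$ be a minimiser. Every sufficiently long chain of minors contains $f$ and $g=f^\pi$ with the same $p$ and with $\mu_f(p)=\mu_g(p)$. Then $M_1=\pi(I(f))$ is a minimiser for $g$, since $\Phi_g(M_1)\le\Phi_f(I(f))$. Suppose that it is disjoint from $M_2=I(g)$.

Put $a_c=g\langle c,c+1\rangle_{M_1\cup M_2}$, so that $a_1<\dots<a_m$. Consider a point with value $b\in[m]$ on $M_1$, value $b'\in[m]$ on $M_2$, and values above $m$ elsewhere. By (4) and monotonicity, $g$ maps it to $a_{\min(b,b')}$. Now apply $g$ to $s$ on $M_1$, to $t$ on $M_2$, and to $s+m$ elsewhere. The result is a tuple of $R$ with the order type of $\min(s,t)$, a contradiction. So Theorem 8 applies. ∎

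### 5.2. Exponential and quadratic gaps

The next lemma is a variant of arguments in [AGH17, BWZ21]. Parts of a partition may be empty.

**Lemma 17.** *Let $\mathcal H$ be an upward closed family of non-empty subsets of $[n]$, with no $t$ pairwise disjoint members. Suppose that every partition of $[n]$ into $t+1$ parts has a part in $\mathcal H$. Then $\mathcal H$ has a member of size less than $t$.*

*If $t$ is fixed and every polymorphism $f$ has such a family $\mathcal H_f$, with $\pi(H)\in\mathcal H_{f^\pi}$ for all $H\in\mathcal H_f$, then the PCSP is NP-hard.*

*Proof.* Take a maximal collection of pairwise disjoint minimal members $H_1,\dots,H_q$, so that $q<t$. Pick $e_j\in H_j$. Neither the sets $H_j\setminus\{e_j\}$ nor the complement of $\bigcup_jH_j$ belong to $\mathcal H$. So the remaining part $\{e_1,\dots,e_q\}$ does.

For hardness, let $I(f)$ be a member of size less than $t$. Let $I'(f)$ be the union of a maximal disjoint collection of such members. It has size less than $t^2$ and meets every such member, so Lemma 7 applies. ∎

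**Lemma 18.** *If $f$ preserves $S$ and $j<b\le m\le k$, then every partition of $[n]$ into $2^j$ parts has a part $H$ with $f\langle b-j,m-j\rangle_H<f(\bar b)$, provided $j\ge1$.*

*Proof.* Let $U$ be the disjoint union of $U_1$ and $U_2$, and let $z=\langle b-i,m-i\rangle_U$. In each coordinate, one of the points $\langle b-i-1,m-i-1\rangle_{U_1}$ and $\langle b-i-1,m-i-1\rangle_{U_2}$ is below $z$. So one of them has a smaller value than $z$. Start from $U=[n]$ and halve the number of parts $j$ times. ∎

**Proposition 19.** *If $S$ is definable and one of $\mathsf T,\mathsf G,\mathsf G^*$ is expressed, then $\mathbb B$ has gap $2^{\Omega(k)}$.*

*Proof.* Let $j$ be large, $k=2j+5$, $\ell=2^j-1$ and $b=j+3$. Put $z_H=\langle3,j+5\rangle_H$ and $\mathcal H_f=\{H:f(z_H)<f(\bar b)\}$. This family is upward closed, omits $\emptyset$, and passes to minors as required in Lemma 17. By Lemma 18, every partition into $\ell+1$ parts has a part in it.

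Suppose that it has $\ell$ disjoint members. For any $c<k$, raise them one at a time from $\bar c$. Some member $H$ is then null at a point $x$ such that $x$ and $x+1_H$ lie in $\{c,c+1\}^n$. Take $c=b$ for $\mathsf T$, $c=1$ for $\mathsf G$, and $c=k-1$ for $\mathsf G^*$. In each case the pattern gives $f(z_H)>f(\bar b)$, a contradiction. So Lemma 17 applies with $t=\ell$. ∎

**Proposition 20.** *If $\mathsf G$ or $\mathsf G^*$ is expressed, then $\mathbb B$ has gap $\Omega(k^2)$.*

*Proof.* By duality, consider $\mathsf G$. Let $k=2m+1$ and $\ell=(m-1)^2$. Let $\mathcal H_f$ consist of the sets that are null at no point of $[m]^n$. This family is upward closed, omits $\emptyset$, and passes to minors. If it had $m-1$ disjoint members, then $f(\overline{c+1})\ge f(\bar c)+m-1$ for all $c<m$, which needs more than $\ell$ values.

Suppose that $[n]$ is partitioned into non-members $P_1,\dots,P_m$. Let $u^j$ have value $m+2+((j-a)\bmod m)$ on $P_a$. From $u^{j-1}$ to $u^j$, the coordinates in $P_j$ decrease and all others increase. By $\mathsf G$, we get $f(u^0)<\dots<f(u^m)=f(u^0)$, which is absurd. So Lemma 17 applies with $t=m-1$. ∎

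**Proposition 21.** *If $S$ is definable and $\mathsf C$ is expressed, then $\mathbb B$ has gap $\Omega(k^2)$.*

*Proof.* Let $m=7q+3$, $k=2m$ and $\ell=q^2$. Partition $[n]$ into three parts, and add an empty fourth part. For each $b\in\{3,5,\dots,6q+1\}$, Lemma 18 gives a part $H$ with $f\langle b-2,m-2\rangle_H<f(\bar b)$. This part is non-empty, so one part $H$ serves at least $q$ values of $b$. For these $b$, and for $6q+1\le c\le m-2$,
$$f(\overline{b-2})\le f\langle b-2,c\rangle_H<f(\bar b).$$
There are more than $\ell$ such points, and different $b$ give different values. Hence $[n]\setminus H$ is null in the lower half. The same argument gives a part whose complement is null in the upper half. By (3), the two parts coincide.

Let $\mathcal H_f$ consist of the sets whose complements are null in both halves. Any two members intersect, by (3). So the first part of Lemma 17, with $t=2$, gives a member $\{e_f\}$. The set $\pi^{-1}(e_{f^\pi})$ is also a member, so $\pi(e_f)=e_{f^\pi}$. Lemma 7 applies. ∎

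Let $\mu_p$ be the distribution of a random subset of $[n]$ that contains each element independently with probability $p$. The following argument is due to Dinur and Safra [DS05].

**Lemma 22.** *For every $0<\varepsilon<1$ there is $d$ such that every monotone $h\colon2^{[n]}\to\{0,1\}$ with $\mu_{1/3}(h)\ge\varepsilon$ admits a set $M$ with $|M|\le d$ and $\mu_{2/3}(h(M\cup\cdot))\ge1-\varepsilon$.*

*Proof.* By Russo's formula, $h$ has total influence at most $3$ for some $p\in[1/3,2/3]$. By Friedgut's theorem [Fri98], $h$ differs on a set of $\mu_p$-measure at most $\varepsilon^2/4$ from a function $h'$ that depends on a set $M$ of size bounded in terms of $\varepsilon$. Since $\mu_p(h')\ge\varepsilon/2$, some assignment to $M$ makes $h=1$ with conditional probability at least $1-\varepsilon$. Now use monotonicity. ∎

**Proposition 23.** *If $\mathsf T$ and $\mathsf T^*$ are expressed, then $\mathbb B$ has gap $\Omega(k^2)$.*

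*Proof.* Let $k=40N+2$, $\ell=N^2$, $a=10N+1$ and $\Delta=20N+1$. Write $\Phi(c,H)=f\langle c,c+\Delta\rangle_H$.

Let $P_1,\dots,P_N$ be disjoint subsets of $H$. Starting at $\langle c-1,c-1+\Delta\rangle_H$, raise them by one, one at a time. Either every step increases $f$, or some $P_j$ is null and $\mathsf T^*$ applies. Thus
$$\Phi(c-1,H)\le\Phi(c,H)-N\quad\text{or}\quad\Phi(c-2,H\setminus P_j)\le\Phi(c,H)\ \text{ for some }j.$$
Take a partition of $[n]$ into $3N$ parts. Iterate this step from $\Phi(a+10N,[n])$ until $2N$ parts have been removed. The first alternative occurs fewer than $N$ times, so $c$ decreases by at most $5N$. Hence some union $H$ of $N$ parts satisfies
$$\Phi(a+5N,H)\le f(\overline{20N+1}).\tag{5}$$

Let $h(H)=1$ if (5) holds, and $h(H)=0$ otherwise. A union bound over a random partition gives $\mu_{1/3}(h)\ge8^{-N}$. Apply Lemma 22 with $\varepsilon=8^{-N}$. We obtain a set $M$ whose size is bounded in terms of $N$. By a second union bound, $[n]\setminus M$ has a partition into $3N$ parts such that $h(M\cup H)=1$ for *every* union $H$ of $2N$ parts.

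Now run the iteration upwards, using $\mathsf T$. For disjoint $P_1,\dots,P_N$ outside $H$, it gives
$$\Phi(c+1,H)\ge\Phi(c,H)+N\quad\text{or}\quad\Phi(c+2,H\cup P_j)\ge\Phi(c,H)\ \text{ for some }j.$$
Starting from $\Phi(a,M)$, we find a union $H$ of $2N$ parts with $\Phi(a,M)\le\Phi(a+5N,M\cup H)$. Therefore $I(f)=M$ satisfies
$$f\langle a,a+\Delta\rangle_{I(f)}\le f(\overline{20N+1}).$$
Dually, there is a set $I'(f)$ of bounded size with
$$f\langle a+\Delta,a\rangle_{I'(f)}\ge f(\overline{20N+2}).$$
If $I(f)$ and $\pi^{-1}(I'(f^\pi))$ were disjoint, monotonicity would give $f(\overline{20N+2})\le f(\overline{20N+1})$. This is false, so Lemma 7 applies. ∎

### 5.3. The gap $k^2/\log k$

The next proof adds a smooth penalty to $f$ and examines a minimum, as in the theory of viscosity solutions. It uses that the arity in Lemma 7 is polynomial in $d$.

**Proposition 24.** *If $\mathsf T^*$ and $\mathsf C$ are expressed, then $\mathbb B$ has gap $\Omega(k^2/\log k)$.*

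*Proof.* For a large integer $\delta$, put
$$n=\delta^\gamma,\quad b=\lceil2\delta\ln(n\delta)\rceil,\quad m=2b,\quad k=2(m+1),\quad\ell=\lfloor\delta(b-2)/4\rfloor.$$
Then $k=\Theta(\delta\log\delta)$ and $\ell=\Theta(k^2/\log k)$. We find a set of at most $\delta$ coordinates whose complement is null in the lower half. The same argument works in the upper half, and then (3) and Lemma 7 finish the proof.

Let $\lambda=1+1/\delta$. Then $\ln\lambda\ge1/(2\delta)$, and so $n\lambda^{b-m}\le1/\delta$. Choose $x\in[m]^n$ minimising
$$f(x)+\frac{\delta^2}{2}\ln\Psi(x),\qquad\text{where }\Psi(x)=1+\sum_i\lambda^{b-x_i}.$$
At $\bar m$, this expression is at most $\ell+\frac{\delta^2}2\ln\lambda$. At a point with an entry $1$, it exceeds $\frac{\delta^2}2(b-1)\ln\lambda$, which is at least as large. So all entries of $x$ are at least $2$.

Write $\Psi=\Psi(x)$ and $\omega(P)=\sum_{i\in P}\lambda^{b-x_i}$. By minimality,
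$$f(x)-f(x-1_P)\le\frac{\delta^2}2\ln\Big(1+\frac{\omega(P)}{\delta\Psi}\Big)\le\frac{\delta\,\omega(P)}{2\Psi}.$$
Since $f$ takes integer values, $P$ is null at $x-1_P$ whenever $\omega(P)<2\Psi/\delta$.

Suppose that $\Psi/\delta\le\omega(P)<2\Psi/\delta$. Let $y$ equal $m$ on $P$ and $x-1$ elsewhere. Apply $\mathsf T^*$ with the value $m+1$ on $P$, and then use monotonicity. This gives $f(y)<f(x)$. Moreover,
$$\Psi(y)\le1+\lambda(\Psi-1-\omega(P))+1/\delta\le\Psi-\omega(P)+\Psi/\delta\le\Psi,$$
which contradicts minimality. So no set has weight in $[\Psi/\delta,2\Psi/\delta)$.

It follows that the coordinates of weight less than $\Psi/\delta$ have total weight less than $\Psi/\delta$. They therefore form a null set. There are fewer than $\delta$ other coordinates. ∎

## 6. Proof of Theorem 3

The operation $mx$ is commutative, so $\ne$ is not definable. Hence $<$ is definable, and Lemma 11(3) applies.

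### 6.1. The algorithm

We remove variables in rounds, and give the value $j$ to those removed in round $j$. Project every constraint onto its remaining variables. A set of remaining variables is *free* if its intersection with each constraint is empty or a min-set of that projection. By Lemma 5, removing free sets until no variable remains produces a solution. By Lemma 11(3), the free sets are the solutions of an explicit homogeneous linear system over $\mathbb F_2$.

Call a variable *available* if it belongs to some free set. A uniformly random free set contains each available variable with probability $1/2$. Give every variable initial weight $1$. In each round, use conditional expectations to find a free set with at least half the weight of the available variables. Remove it, and double the weights of the other available variables.

The total remaining weight never exceeds $n$, so a variable is available in at most $1+\log_2n$ rounds. Fix a solution with $k$ values. Its lowest level set among the remaining variables is always free. Hence there are at most $k(1+\log_2n)$ rounds.

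### 6.2. Hardness

The formula $\exists s\,(X(a,b,s)\wedge X(s,c,d))$ defines the relation $X_4$ of all quadruples whose minimum is attained an even number of times. We use it to test linearity on a set of polynomial size. The following lemma, modelled on Schreier rewriting, makes this possible.

Let $V=\mathbb F_2^D$. A *truncation* of a vector sets all coordinates after some position to zero. Let $T\subseteq V$ meet every non-empty affine subspace of codimension at most $\ell$. Let $P\supseteq T$ contain $0$ and the unit vectors $e_i$, and be closed under truncation. Put $\Sigma=P+P+P$.

**Lemma 25.** *Let $W\le V$ have codimension at most $\ell$. Suppose that $\chi\colon\Sigma\cap W\to\mathbb F_2$ vanishes at $0$ and sums to zero over every quadruple with sum zero. Then $\chi$ extends to a linear form on $W$.*

*Proof.* Let $V_i$ be spanned by $e_1,\dots,e_i$. We construct the form on $W\cap V_i$ by induction on $i$. Every coset of $W$ that meets $V_{i-1}$ meets $P\cap V_{i-1}$: its preimage under truncation to $V_{i-1}$ has codimension at most $\ell$, and so meets $T$.

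Suppose that $W\cap V_i\not\subseteq V_{i-1}$. Choose $q\in P\cap V_{i-1}$ with $s_0=q+e_i\in W$, and extend the form by the value $\chi(s_0)$. Every $s\in\Sigma\cap W\cap V_i$ outside $V_{i-1}$ can be written as $e_i+p_1+p_2+p_3$ with $p_j\in P\cap V_{i-1}$.

Choose $u\in P\cap V_{i-1}$ with $s_1=p_1+p_2+u\in W$, and put $s_2=p_3+q+u$. Then $s+s_0+s_1+s_2=0$, and $s_1,s_2\in\Sigma\cap W\cap V_{i-1}$. So $\chi(s)$ agrees with the extended form. ∎

Dinur and Steurer [DS14, Corollary 1.4] proved that it is NP-hard to distinguish satisfiable Label Cover instances of size $N$, with at most $N$ labels, from those of value at most $1/\log^2N$. Take such an instance with label set $[r]$. A constraint $(u,v,\pi)$ requires the label of $v$ to be the image of the label of $u$ under $\pi$.

Put $\ell=\lceil\log N\rceil$ and $V=\mathbb F_2^r\times\mathbb F_2^r$. Let $T$ be a $2^{-\ell}$-biased set, which can be constructed in time polynomial in $N$ [NN93]. By Fourier expansion, it meets all non-empty affine subspaces of codimension at most $\ell$. For $p=(a,b)\in V$, write $p\circ\pi=(a\circ\pi,b\circ\pi)$. Let $P$ be the closure under truncation of $0$, the unit vectors, $(0,\bar1)$, the set $T$, and the sets $T\circ\pi$ for all maps $\pi$ of the instance.

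Define $\nu(a,b)\in[3]^r$ by letting its $i$th entry be $1$ if $a_i=1$, $2$ if $(a_i,b_i)=(0,1)$, and $3$ otherwise. Introduce a variable $\varphi_v(p)$ for every vertex $v$ and every $p\in\Sigma$, with the following constraints:

- $X_4(\varphi_v(p_1),\dots,\varphi_v(p_4))$ whenever $p_1+\dots+p_4=0$;
- $\varphi_v(0,\bar1)<\varphi_v(0)$;
- $\varphi_v(p)=\varphi_v(p')$ whenever $\nu(p)=\nu(p')$;
- $\varphi_v(p)=\varphi_u(p\circ\pi)$ for every constraint $(u,v,\pi)$ and every $p\in T\cup\{0\}$.

A satisfying labelling $\sigma$ gives the solution $\varphi_v(p)=\nu(p)_{\sigma(v)}$, which has at most three values.

Conversely, take a solution in $[\ell]$ and fix $v$. We show that, for $j\le\varphi_v(0)$, the set $\{p:\varphi_v(p)\ge j\}$ is the intersection of $\Sigma$ with a subspace of codimension less than $j$. This is clear for $j=1$. For the induction step, apply Lemma 25 to the indicator function of $\varphi_v(p)=j$, and pass to the kernel.

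Let $W_v$ be the subspace obtained for $j=\varphi_v(0)$, and put
$$I_v=\{i: a_i=0\text{ for all }(a,b)\in W_v\}.$$
Then $|I_v|<\ell$. If $i\notin I_v$, some $p=(a,b)\in T\cap W_v$ has $a_i=1$. This has two consequences.

First, $\nu(p)=\nu(p+(0,e_i))$, and therefore $(0,e_i)\in W_v$. Since $(0,\bar1)\notin W_v$, the set $I_v$ is non-empty. Second, for a constraint $(u,v,\pi)$ we have $p\circ\pi\in W_u$, so no element of $I_u$ is mapped to $i$. Thus $\pi(I_u)\subseteq I_v$.

Random labels from these sets satisfy each constraint with probability more than $1/\ell$, which exceeds $1/\log^2N$ for large $N$. So no-instances are mapped to instances of horizon greater than $\ell$. The construction has size $N^{O(1)}$, and the reduction of Lemma 6 gives Theorem 3. In particular, $\mathbb B$ has unbounded gap. ∎

## 7. Proof of Theorem 1

The upper bounds are Proposition 9. Suppose that $\mathbb B$ has type at least 2. Then it is not preserved by a constant operation, $\min$ or $\max$. An unbounded gap implies all the claimed lower bounds, so we first deal with the cases that have one.

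If $\mathbb B$ pp-constructs $\mathbb K_3$, the resulting reduction sends 3-colourable graphs to instances of bounded horizon, and all other graphs to unsatisfiable instances. If $\ne$ is definable, the gap is unbounded by [FMW26] and Lemma 6.

In the remaining case $<$ is definable, and by Theorem 4 we may assume that $mx$, $mi$ or $ll$ preserves $\mathbb B$. For $mx$, the gap is unbounded by Section 6. For $mi$ and $ll$, Propositions 13 and 16, together with the dual of the latter, show that the gap is unbounded or $\mathbb B$ is tame.

We may therefore assume that $\mathbb B$ is tame. Its type is then at most 4, by Proposition 15. This proves the statement for type 5.

*Type 4.* By Proposition 15, $S$ is definable and one of $\mathsf T,\mathsf G,\mathsf G^*$ is expressed. Proposition 19 gives the gap $2^{\Omega(k)}$.

*Types 2 and 3.* If $\mathsf G$ or $\mathsf G^*$ is expressed, or if both $\mathsf T$ and $\mathsf T^*$ are, then Propositions 20 and 23 give the gap $\Omega(k^2)$. Assume that neither is the case.

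Suppose that $S$ is definable. Since $\mathbb B$ does not have type 1, Proposition 15(2) shows that $\mathsf T$ or $\mathsf C$ is expressed. Thus $\le$ is definable, and $x\le y\wedge(x<y\vee w<y)$ expresses $\mathsf T^*$. So $\mathsf T$ is not expressed and $\mathsf C$ is. Proposition 21 gives the gap $\Omega(k^2)$.

Suppose that $S$ is not definable. Then $\mathbb B$ has guarded definitions with thin clauses, and so does its dual. Such formulas are preserved by $ll$, because $ll$ is injective and preserves $\le$ and $<$. So the dual is tame as well. By the previous paragraph, we may assume that it does not define $S$ either.

After passing to the dual if necessary, $\mathsf T$ is not expressed. By Proposition 15(1) and thinness, $\mathbb B$ has type 2. By parts (2) and (3) of that proposition, it expresses $\mathsf C$ and $\mathsf T^*$. Proposition 24 gives the gap $\Omega(k^2/\log k)$. ∎

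For the examples in Section 1.1, the upper bounds can be read off from the definitions, since $(x,w)<_{\rm lex}(y,z)$ is $x\le y\wedge(x<y\vee w<z)$. The lower bounds follow from Section 5: $F$ expresses $\mathsf C$, $L$ expresses $\mathsf T^*$, $<_{\rm lex}$ expresses $\mathsf G$, and $(x,v)\le_{\rm lex}(y,u)\wedge u\le v$ expresses $\mathsf D$. All five examples are preserved by $ll$, so their CSPs are in P [BK10b].

## References

[AGH17] P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.* 46, 2017.

[BBB21] L. Barto, D. Battistelli, K. M. Berg. Symmetric promise constraint satisfaction problems: beyond the Boolean case. STACS 2021.

[BBKO21] L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68, 2021.

[BK10a] M. Bodirsky, J. Kára. The complexity of temporal constraint satisfaction problems. *J. ACM* 57, 2010.

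[BK10b] M. Bodirsky, J. Kára. A fast algorithm and Datalog inexpressibility for temporal reasoning. *ACM Trans. Comput. Log.* 11, 2010.

[BMT13] M. Bodirsky, D. Macpherson, J. Thapper. Constraint satisfaction tractability from semi-lattice operations on infinite sets. *ACM Trans. Comput. Log.* 14, 2013.

[BN06] M. Bodirsky, J. Nešetřil. Constraint satisfaction with countable homogeneous templates. *J. Logic Comput.* 16, 2006.

[BR23] M. Bodirsky, J. Rydval. On the descriptive complexity of temporal constraint satisfaction problems. *J. ACM* 70, 2023.

[BWZ21] A. Brandts, M. Wrochna, S. Živný. The complexity of promise SAT on non-Boolean domains. *ACM Trans. Comput. Theory* 13, 2021.

[CW12] H. Chen, M. Wrona. Guarded Ord-Horn: a tractable fragment of quantified constraint satisfaction. TIME 2012.

[DS05] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.* 162, 2005.

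[DS14] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014; arXiv:1305.1979.

[FMW26] Y. Fei, D. Minzer, S. Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378.

[Fri98] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.

[HMNZ24] J. Håstad, B. Martinsson, T.-V. Nakajima, S. Živný. A logarithmic approximation of linearly ordered colourings. arXiv:2404.19556.

[KV25] A. Krokhin, D. Vagnozzi. Approximating 1-in-3 SAT by linearly ordered hypergraph 3-colouring is NP-hard. arXiv:2508.14606.

[Mot25] A. Mottet. Algebraic and algorithmic synergies between promise and infinite-domain CSPs. arXiv:2501.13740.

[NN93] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.* 22, 1993.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

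[RS26] J. Rydval, C. Spiess. Sampling as a reduction between constraint satisfaction problems. arXiv:2612.39370.

[Zhu25] D. Zhuk. Singleton algorithms for the constraint satisfaction problem. arXiv:2509.18434.
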